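# Outlier-Robust Mean Estimation with Bounded Memory: Near-Tight Space Bounds and Sample Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from a $d$-dimensional Gaussian that are $\epsilon$-contaminated in total variation, one can estimate the mean to the optimal error $O(\epsilon)$ by storing $O(d/\epsilon^2)$ of them. Known streaming algorithms use only $\tilde O(d)$ memory, but have error $O(\epsilon\sqrt{\log(1/\epsilon)})$. We show that the optimal error costs nearly as much memory as storing the sample. For every $\alpha>0$ and all sufficiently small $\epsilon$, a one-pass algorithm that attains it from polynomially many samples needs $d^{2-\alpha}/\epsilon^2$ bits, regardless of its running time.

We also study how many samples compensate for a shortage of memory. For smooth hidden-direction instances that match $k-1$ Gaussian moments, we prove that nearly linear memory forces $\tilde\Omega(d^{k/2})$ samples, which is tight for even $k$. Even with $d^{2-8/k}$ bits, $d^{k/2-2}$ samples remain necessary. The previous bounds at these two memory sizes were of order $d^{k/4}$ and $d^2$. Both results rest on an inequality that controls the likelihood ratio of a memory state through posteriors conditioned on three states.

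## 1 Introduction

Robust statistics asks how well a parameter can be estimated when a small part of the data comes from an arbitrary source (Huber, 1964). Its basic high-dimensional problem is to estimate the mean of $\mathcal N(\mu,I_d)$ under $\epsilon$-contamination. The optimal error is $\Theta(\epsilon)$, and $O(d/\epsilon^2)$ samples suffice (see Diakonikolas and Kane, 2023). The standard optimal estimators keep all these samples, which takes $\tilde O(d^2/\epsilon^2)$ bits. Without contamination, a running average needs only $\tilde O(d)$ bits.

Diakonikolas et al. (2022b) initiated the study of this discrepancy. Under total variation contamination, their one-pass algorithm uses $\tilde O(d)$ memory and $\tilde O(d^2/\epsilon^2)$ samples, and has error $O(\epsilon\sqrt{\log(1/\epsilon)})$. Recently, Pensia, Gupta and Vedantam (2027) proved superlinear memory lower bounds for robust mean estimation and other problems. Their general result concerns the detection of a hidden direction along which the data match $k-1$ Gaussian moments, with $k$ even. Under a smoothing condition, they show that a one-pass test with $N$ samples needs
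$$S=\Omega\big(d^2/N^{4/k}\big)\ \text{ bits, or equivalently }\ N=\Omega\big((d^2/S)^{k/4}\big).\tag{1}$$

**Motivation.** This leaves two gaps. First, (1) never exceeds order $d^2$ bits, whereas the optimal estimators use about $d^2/\epsilon^2$. Second, statistical query lower bounds suggest that restricted algorithms need about $d^{k/2}$ samples (Diakonikolas et al., 2017). Bound (1) gives the square root of this at $S=d$, and weakens quickly as $S$ grows.

*How much memory does optimal robustness require? And can a subquadratic amount of memory substantially reduce the number of samples?*

**Our Contributions.**

- **Space Complexity of Optimal Robust Estimation.** With polynomially many samples, error $O(\epsilon)$ requires $d^{2-\alpha}/\epsilon^2$ bits (Theorem 3 and Corollary 1). This matches the cost of storing the sample up to a factor $d^\alpha$ and a logarithm.

- **Sample Complexity with Nearly Linear Memory.** For all $S\ge d$, we improve the exponent $k/4$ in (1) to $k/2$, up to logarithmic factors (Theorem 4(i)). For even $k$, this is optimal at $S=\tilde O(d)$.

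- **Subquadratic Memory Helps Little.** We show that $NS=\tilde\Omega(d^{k/2})$ until $S$ reaches about $d^{2k/(k+4)}$ (Theorem 4(ii)). For large $k$, the sample exponent therefore stays within $2$ of $k/2$ until the memory is almost quadratic. Corollary 2 applies this to Huber contamination.

- **A Likelihood Inequality for Streaming Algorithms.** Theorem 2 bounds the evidence in a memory state without charging for samples that have been forgotten. It remains valid after conditioning on a rare event.

**Related Work.** The closest result is (1). Its smoothing condition and our Assumption 1 are different hypotheses, so our comparisons concern the resulting bounds. For large $k$, (1) already gives a memory exponent close to $2$. What Theorem 3 adds is the inverse-square dependence on the signal strength. Dudeja and Hsu (2024) bound the product of samples, passes and memory for hidden-direction problems whose signal vanishes polynomially in $d$. Theorem 4 allows constant signals. For learning parities with bias $\epsilon$, Garg et al. (2021) prove a memory bound of order $d^2/\epsilon$ and conjecture $d^2/\epsilon^2$. Theorem 3 faces the analogous obstacle in a different problem. Appendix A credits the techniques that we borrow.

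## 2 Model and Problem Formulation

**The Robust Mean Estimation Problem.** An unknown inlier law $P$ on $\mathbb R^d$ has mean $\mu$, with $\|\mu\|\le1$. The learner sees i.i.d. samples $X_1,\dots,X_N$ from a law $\tilde P$. Under *total variation contamination*, $d_{TV}(\tilde P,P)\le\epsilon$. Under *Huber contamination*, $\tilde P=(1-\epsilon)P+\epsilon O$ for an arbitrary law $O$.

An estimator has error $\Delta$ if $\|\hat\mu-\mu\|\le\Delta$ with probability at least $2/3$ for every permitted pair $(P,\tilde P)$. We call $P$ *sub-Gaussian* if $\mathbb E_P\exp(\langle e,X-\mu\rangle^2/16)\le2$ for all unit vectors $e$.

**One-Pass Algorithms.** An algorithm with $S$ bits starts from a fixed state $M_0$, updates
$$M_t=f_t(M_{t-1},X_t)\in\{0,1\}^S,$$
and outputs a function of $M_N$. The maps $f_t$ are arbitrary measurable functions. The algorithm may also use a random seed that is not charged to its memory. Our testing bounds hold for every value of the seed, so we treat the algorithm as deterministic.

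We address two questions.

Q1. *What is the smallest $S$ that permits error $O(\epsilon)$ for Gaussian inliers with polynomially many samples?*

Q2. *When $S$ is too small to hold a sufficient sample, how large must $N$ be?*

**Technical Challenges.**

- **Information Can Be Amplified.** An algorithm that finds a rough approximation of the mean's direction can refine it with little memory. We must separate this kind of information from the much less useful information in a few stored samples.

- **Stored Samples Are Selected.** A typical sample with signal strength $\epsilon$ contributes about $\epsilon^2$ to the log-likelihood ratio, but a favorable one contributes about $\epsilon$. To obtain the factor $\epsilon^{-2}$, we must show that the algorithm cannot recognize favorable samples, even in hindsight.

## 3 Motivation: Contamination Can Hide a Direction

Let $\gamma_d=\mathcal N(0,I_d)$ and $\gamma=\gamma_1$.

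**Assumption 1.** The function $h:\mathbb R\to[-1,\infty)$ is $k$ times continuously differentiable, $\|h^{(j)}\|_\infty\le B$ for $0\le j\le k$, and $\int h(y)y^j\,d\gamma(y)=0$ for $0\le j<k$.

Thus $(1+h)\gamma$ is a probability law whose first $k-1$ moments are Gaussian. Let $\pi$ be uniform on $\{\pm1\}^d$. For $u\in\{\pm1\}^d$, put
$$h_u(x)=h\big(\langle u,x\rangle/\sqrt d\big),\qquad P_u=(1+h_u)\gamma_d.$$
Under the *planted* law $\mathbb P$, we draw $u\sim\pi$ and then i.i.d. samples from $P_u$. Under the *null* law $\mathbb Q$, the samples are i.i.d. from $\gamma_d$ and independent of $u$. The *advantage* $\mathrm{Adv}$ of an algorithm is the total variation distance between the two laws of $M_N$.

**Theorem 1 (Hard Instances).** *Fix $k\ge3$.*

*(a) For every $A\ge1$ there are $C,\epsilon_0>0$ with the following property. For each $0<\epsilon\le\epsilon_0$, some $h$ satisfies Assumption 1 with $B=C\epsilon$ and*
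$$d_{TV}\big(P_u,\ \mathcal N(3A\epsilon\,u/\sqrt d,\ I_d)\big)\le\epsilon\quad\text{for all }d\text{ and }u.$$

*(b) There are $c_k,\epsilon_k>0$ with the following property. For each $0<\epsilon\le\epsilon_k$, some $h$ satisfies Assumption 1 with $B=B(k,\epsilon)$, and every $P_u$ is a Huber $\epsilon$-contamination of a sub-Gaussian law whose mean has norm between $3c_k\epsilon^{1-1/(k-1)}$ and $1$.*

**Discussion.** These are smooth versions of the constructions of Diakonikolas et al. (2017, 2022a), and are verified in Appendix C. The law $\gamma_d$ is a permitted input with mean zero in both models. An estimator with error $A\epsilon$ in case (a), or $c_k\epsilon^{1-1/(k-1)}$ in case (b), therefore has advantage at least $1/3$ for some seed.

## 4 Bounding the Evidence in a Memory State

**The Setting.** For $a\le t$, let $P_u^{a,t}(m,m')$ be the probability that the algorithm moves from state $m$ at time $a$ to state $m'$ at time $t$ on samples from $P_u$. Define $Q^{a,t}$ in the same way for Gaussian samples, and set
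$$L_{a,t}=\frac{P_u^{a,t}(M_a,M_t)}{Q^{a,t}(M_a,M_t)}.$$
Given $u$, the likelihood ratio of any list of states is the product of these ratios over consecutive pairs.

A *weight* is a function $q:\{\pm1\}^d\to[0,\infty)$, and its *mass* is $\mathbb E_\pi q$. Define
$$F_q(x)=\mathbb E_{u\sim\pi}[q(u)h_u(x)].$$

**Theorem 2 (Likelihood Inequality).** *Fix $a<t$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)=e^{-\kappa}>0$. Let primes refer to $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$. For $a<i\le t$, set $V_i=(M_a,M_{i-1},M_t)$. Under $\mathbb P'$ and given $V_i$, let $q_i$ be the density of $u$ with respect to $\pi$, and let $p_i$ be the law of $X_i$. With $I'$ denoting mutual information, put*
$$\Delta_i=\mathbb E'\log(1+h_u(X_i))-I'(u;X_i\mid V_i).$$
*Then*
$$\mathbb E'\log L_{a,t}\le\kappa+\sum_i\Delta_i,\tag{2}$$
$$\sum_i\mathbb E'\,\mathrm{KL}(p_i\|\gamma_d)\le S+2\kappa+\sum_i\Delta_i.\tag{3}$$
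*Moreover, for every $\{0,1\}$-valued function $w_i$ of $(V_i,X_i)$,*
$$\Delta_i\le\mathbb E'[w_ih_u(X_i)]+\mathbb E'\int(1-w_i(V_i,x))F_{q_i}(x)\,dp_i(x).\tag{4}$$

**Discussion.** In the last term of (4), the direction and the sample are drawn independently given $V_i$. If $q_i$ favors no direction, then $F_{q_i}$ is negligible outside a set of very small Gaussian measure. Placing $X_i$ in that set costs many bits, so few samples can contribute. The proof is in Appendix D.

## 5 Main Results

We begin with Q1.

**Theorem 3 (Space Lower Bound).** *For every $c\ge1$ and $\alpha\in(0,1)$ there are integers $k,d_0$ such that the following holds for $d\ge d_0$. If $h$ satisfies Assumption 1 with this $k$ and with $0<B\le1/2$, and if*
$$N\le d^c,\qquad S\le d^{2-\alpha}/B^2,$$
*then $\mathrm{Adv}\le2d^{-c}$.*

**Corollary 1 (Memory Cost of Optimal Robustness).** *For all $A,c\ge1$ and $\alpha\in(0,1)$ there are $\epsilon_0>0$ and $d_0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $d\ge d_0$. A one-pass estimator that uses at most $d^c$ samples, and has error $A\epsilon$ for $\mathcal N(\mu,I_d)$ under total variation contamination, needs*
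$$S>d^{2-\alpha}/\epsilon^2.$$
*Conversely, error $O(\epsilon)$ is attainable with $O(d/\epsilon^2)$ samples and $O(d^2\epsilon^{-2}\log(d/\epsilon))$ bits.*

The next result addresses Q2 for a fixed number of matching moments.

**Theorem 4 (Sample Lower Bound).** *Let $h$ satisfy Assumption 1 with fixed $k\ge3$ and $B$, and put $\mathsf L=(\log d)^{4k+13}$. For all sufficiently large $d$ and all $S\ge d$, we have $\mathrm{Adv}\le3/\log^2d$ under either of the following conditions:*

*(i) $N\le(d^2/S)^{k/2}/\mathsf L$;*

*(ii) $S\le d^{2k/(k+4)}/\mathsf L$ and $N\le d^{k/2}/(S\m\,\mathsf L)$.*

**Corollary 2 (Huber Contamination).** *Fix $k\ge3$ and $0<\epsilon\le\epsilon_k$, and let $d$ be large. Consider a one-pass estimator with error $c_k\epsilon^{1-1/(k-1)}$ for sub-Gaussian inliers under Huber contamination. It needs $\tilde\Omega(d^{k/2})$ samples if $S=\tilde O(d)$, and at least $d^{k/2-2}$ samples if $S\le d^{2-8/k}$.*

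**Discussion.** Compare Corollary 1 with the algorithm of Diakonikolas et al. (2022b). Removing the factor $\sqrt{\log(1/\epsilon)}$ from the error raises the memory from $\tilde O(d)$ to nearly $d^2/\epsilon^2$. At $\epsilon=d^{-1/2}$, for example, nearly cubic memory is required.

To see how tight Theorem 4 is, suppose that $k$ is even and the $k$-th moment of $(1+h)\gamma$ is not Gaussian. Let $\mathrm{He}_k$ be the Hermite polynomial and set $R_k(x)=\mathbb E_v\mathrm{He}_k(\langle v,x\rangle)$, with $v$ uniform on the unit sphere. Under $\gamma_d$, this statistic has mean zero and variance $\Theta(d^{-k/2})$. Under $P_u$, its mean has magnitude $\Theta(d^{-k/2})$, and its second moment grows by a factor of at most $1+B$. Averaging it gives a test with $O(d^{k/2})$ samples and $O(\log d)$ bits.

Hence the optimal sample exponent for testing is exactly $k/2$ at $S=\tilde O(d)$, and lies in $[k/2-2,\,k/2]$ up to $S=d^{2-8/k}$. For $k=20$ and $S=d^{1.6}$, bound (1) gives $N=\Omega(d^2)$, while Theorem 4 gives $N=\tilde\Omega(d^{8.4})$.

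**Proof Sketch for Theorem 3.** Let $T$ be the first time at which some $\log L_{a,t}$ exceeds $D=\eta d$, where $\eta$ is small. For the analysis, we introduce a noisy *hint* $Z=\sqrt\eta\,u+G$. Up to time $T$, any constant number of states and samples is nearly independent of $Z$. Consequently, no direction computed from them is strongly correlated with $u$.

Theorem 2 then attributes the evidence to roughly $S/d$ samples. We write each sample as a mixture governed by a hidden sign with bias $B$, and show that the selection of these samples is nearly independent of their signs. Their total contribution is thus roughly $B^2S/d$. This is less than $D$, so $T$ is unlikely to occur.

**Proof Sketch for Theorem 4.** Here we need much finer control of the posteriors. We discard a hint as soon as its likelihood ratio exceeds $1+o(1)$, and show with an exponential potential that this is very rare. Hypercontractivity transfers the bound from the hint to the low-degree moments of $u$. Theorem 2 then gives $\mathbb E'\log L_{a,t}=O(\sqrt S)$, which is again below the chosen threshold $D$.

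## 6 Conclusion and Future Work

We determined the one-pass space complexity of optimally robust Gaussian mean estimation, with polynomially many samples and small $\epsilon$, up to an arbitrarily small power of $d$. We also showed that, when many moments match, subquadratic memory has little effect on the sample exponent of hidden-direction testing.

Our proofs do not cover multiple passes. Theorem 4(ii) leaves a gap of up to a factor $\tilde O(S)$ in the sample size. For fixed $k$, the trade-off between $d^{2k/(k+4)}$ and $d^2$ bits also remains undetermined.

## A Additional Literature Review

1. **Memory Lower Bounds.** The idea of truncating a computation and tracking a potential directed at one target state comes from Raz (2017) and Garg, Raz and Tal (2018). Appendix F applies it to the hint. Dagan and Shamir (2018) also truncate Gaussian likelihood ratios to prove memory bounds. Measuring the information about one sample conditionally on the preceding state follows Braverman, Garg and Woodruff (2020).

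2. **Side Information.** Adding a weak auxiliary observation to analyze a posterior is a familiar device in Bayesian inference; see Montanari (2008).

3. **Higher-Order Concentration.** Lemma 1 uses the arguments of Adamczak and Wolff (2015) and Bobkov, Chistyakov and Götze (2017). We include the short proofs.

## B Useful Results

Logarithms are natural, $\ell=\lceil\log^2d\rceil$, and $d$ is sufficiently large. The letter $C$ denotes constants that depend only on the fixed parameters of the statement being proved. Norms of derivative tensors are Hilbert–Schmidt norms unless stated otherwise. For a weight $q$ with Fourier coefficients $\hat q(I)$, let
$$W_i(q)=\sum_{|I|=i}\hat q(I)^2,\qquad \omega(q)=\mathbb E_{u,u'\sim\pi}\big[q(u)q(u')|\rho|^k\big],\qquad \rho=\frac{\langle u,u'\rangle}{d}.$$

We use the following facts, in which $X,X'\sim\gamma_d$ are independent.

- **Hypercontractivity** (O'Donnell, 2014). A polynomial $p$ of degree $j$ in independent uniform signs or standard Gaussians satisfies $\|p\|_s\le(s-1)^{j/2}\|p\|_2$ for $s\ge2$. Also, $\sum_i\theta^iW_i(q)\le\|q\|_{1+\theta}^2$ for $\theta\in[0,1]$.
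- **Maurey–Pisier inequality** (Pisier, 1986). For a vector-valued $C^1$ map $f$ with bounded derivative and a convex $\Psi$, we have $\mathbb E\Psi(f(X)-\mathbb Ef)\le\mathbb E\Psi(c_0\nabla f(X)X')$, where $c_0=1.57\ldots$ is half the circle constant.
- **Exponential integrability** (Aida et al., 1994). If $g$ is $\Lambda$-Lipschitz and $0\le2s\Lambda^2<1$, then $\log\mathbb Ee^{sg(X)^2}\le s\,\mathbb Eg(X)^2/(1-2s\Lambda^2)$.
- **Gaussian isoperimetry** (Ledoux, 2001). If $\gamma_d(\mathcal O)\ge1/2$, then $\gamma_d\{x:\mathrm{dist}(x,\mathcal O)\ge R\}\le e^{-R^2/2}$.
- **Donsker–Varadhan inequality.** For probability measures $p,\nu$, we have $\int\varphi\,dp\le\mathrm{KL}(p\|\nu)+\log\int e^\varphi d\nu$.

**Lemma 1 (Gaussian Estimates).** *Under Assumption 1 with $k\ge2$, the function $F=F_q$ has Gaussian mean zero and satisfies:*

*(a) $\mathbb E\|\nabla^jF(X)\|^2\le B^2\omega(q)$ for $0\le j\le k$;*

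*(b) $\|F\|_{L^s(\gamma_d)}\le B(3s)^{k/2}\sqrt{\omega(q)}$ for $s\ge2$;*

*(c) if $\mathbb E_\pi[q\,uu^\top]\preceq KI_d$ and $0<r\le d/(3BK)$, then $\log\mathbb Ee^{rF(X)}\le2r^2B^2\omega(q)$.*

*Proof.* Write $Y=\langle u,X\rangle/\sqrt d$ and $Y'=\langle u',X\rangle/\sqrt d$. Differentiation gives
$$\|\nabla^jF(X)\|^2=\mathbb E_{u,u'}\big[q(u)q(u')\rho^jh^{(j)}(Y)h^{(j)}(Y')\big].\tag{5}$$
By integration by parts, $h^{(j)}$ is orthogonal to all polynomials of degree below $k-j$. Its Hermite expansion therefore gives $|\mathbb E_Xh^{(j)}(Y)h^{(j)}(Y')|\le B^2|\rho|^{k-j}$. This proves (a).

The same orthogonality gives $\mathbb E\nabla^jF=0$ for $j<k$. The Maurey–Pisier inequality then yields
$$\big\|\,\|\nabla^jF\|\,\big\|_s\le c_0\sqrt s\,\big\|\,\|\nabla^{j+1}F\|\,\big\|_s.$$
Iterate this bound, and note that $\|\nabla^kF\|^2\le B^2\omega(q)$ pointwise by (5). Since $c_0^2<3$, this proves (b).

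For (c), the Hessian of $F$ has operator norm at most $BK/d$, so $\|\nabla F\|$ is $(BK/d)$-Lipschitz. Hence
$$\log\mathbb Ee^{rF}\le\log\mathbb Ee^{c_0^2r^2\|\nabla F\|^2/2}\le\frac{c_0^2r^2/2}{1-c_0^2/9}\,\mathbb E\|\nabla F\|^2\le2r^2B^2\omega(q).\qquad\square$$

**Lemma 2 (Overlap Bound).** *Let $q$ have mass at most $2$, and let $\beta\ge\sqrt d$.*

*(a) If $W_i(q)\le C_0\beta^i$ for all $i\le2k$, then $\omega(q)\le C_k\sqrt{C_0}\,(\beta/d)^k$.*

*(b) If $q\le e^\beta$, then $\omega(q)\le C_k(\beta/d)^k$.*

*Proof.* The quantity $\mathbb E[q(u)q(u')\langle u,u'\rangle^{2k}]$ is the sum of $\hat q(I)^2$ over sequences in $[d]^{2k}$, where $I$ is the set of indices that occur an odd number of times. A set of size $i$ arises from at most $C_kd^{k-i/2}$ sequences. As $\beta\ge\sqrt d$, the sum is at most $C_kC_0\beta^{2k}$. Cauchy–Schwarz gives (a).

For (b), take $\theta=1/\beta$. Then $\mathbb E_\pi q^{1+\theta}\le2e$, so hypercontractivity gives $W_i(q)\le4e^2\beta^i$. Now apply (a). $\square$

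**The Stopping Time and the Hint.** Both main proofs choose a parameter $\eta\in(0,1]$ and set
$$D=\eta d,\qquad T=\min\{t\le N:L_{a,t}>e^D\text{ for some }a<t\},\qquad Z=\sqrt\eta\,u+G.$$
Here $\min\emptyset=\infty$, and $G\sim\gamma_d$ is independent of everything else. The event $\{T\ge t\}$ is determined by $(u,X_{<t})$.

Let $\mathbb P_Z$ be the law of $Z$, and let $J(u,z)=\pi(u\mid z)/\pi(u)$. Then
$$J(u,z)=\prod_i\frac{e^{\sqrt\eta u_iz_i}}{\cosh(\sqrt\eta z_i)}\le e^{\sqrt\eta\langle u,z\rangle}.$$
Given $u$, we have $\sqrt\eta\langle u,Z\rangle\sim\mathcal N(D,D)$. Therefore
$$\mathbb P\big(J(u,Z)>e^{2D}\mid u\big)\le e^{-D/2}.\tag{6}$$

## C Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1(a).** Let $\mathcal V$ consist of the smooth, compactly supported functions that are orthogonal in $L^2(\gamma)$ to polynomials of degree below $k$. This is the common kernel of $k$ moment functionals. A bounded function that annihilates $\mathcal V$ is therefore almost everywhere a polynomial, and hence a constant. By Hahn–Banach, the closure of $\mathcal V$ in $L^1(\gamma)$ contains all mean-zero functions.

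Choose $g\in\mathcal V$ with $\|g(y)-y\|_{L^1(\gamma)}\le1/(3A)$. Put $\theta=3A\epsilon$ and $h=\theta g$. For small $\epsilon$, Assumption 1 holds with $B=C\epsilon$. Moreover,
$$\|e^{\theta y-\theta^2/2}-1-\theta y\|_{L^2(\gamma)}^2=e^{\theta^2}-1-\theta^2\le\theta^4.$$
The distance between $(1+h)\gamma$ and $\mathcal N(\theta,1)$ is thus at most $(\epsilon+\theta^2)/2\le\epsilon$. Adding the common Gaussian components orthogonal to $u$ does not change this distance.

**Proof of Theorem 1(b).** Let $\phi$ be the standard normal density. Choose $\psi_0,\dots,\psi_{k-1}\in C_c^\infty(-1,1)$ with $\int\psi_i(y)y^jdy=\mathbf 1\{i=j\}$ for $i,j<k$. Let $O$ be a smooth density supported in $(-R-1,-R+1)$ with mean $-R$, where $R\ge1$. Define
$$f=\phi+\frac{\epsilon}{1-\epsilon}\sum_{j=1}^{k-1}a_j\psi_j,\qquad a_j=\int y^j(\phi-O)\,dy.$$
We have $|a_j|\le CR^{k-1}$. Take $R=3c_k\epsilon^{-1/(k-1)}$, with $c_k$ and then $\epsilon_k$ small enough that $R\ge1$ and $|f-\phi|\le\phi/2$.

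Then $f$ is a density with mean $\epsilon R/(1-\epsilon)\ge\epsilon R$. This mean is at most $\frac12\int_{-1}^1|y|\phi\,dy<0.16$. The mixture $(1-\epsilon)f+\epsilon O=(1+h)\phi$ matches $k-1$ moments. The function $h$ is smooth and constant outside a compact set, so Assumption 1 holds.

The inlier law has density $f$ along $u/\sqrt d$ and is Gaussian in the other directions. It is dominated by $\frac32\gamma_d$, so
$$\mathbb E\exp(\langle e,X-\mu\rangle^2/16)\le\tfrac32\exp(0.16^2/8)\sqrt{4/3}<2.\qquad\square$$

**Proofs of the Corollaries.** For the lower bound in Corollary 1, combine Theorem 1(a) with Theorem 3 at $\alpha/2$. For large $d$, we have $d^{2-\alpha}/\epsilon^2\le d^{2-\alpha/2}/B^2$.

The upper bound is standard. Store $O(d/\epsilon^2)$ samples, clipping their coordinates to $[-d/\epsilon,d/\epsilon]$ and rounding to multiples of $\epsilon/\sqrt d$. Fix a $1/2$-net of the sphere of size at most $5^d$. By Hoeffding's inequality and a union bound, with high probability the empirical median in every net direction is within $O(\epsilon)$ of the projection of $\mu$. A point that minimizes the largest discrepancy from these medians has error $O(\epsilon)$.

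Corollary 2 follows from Theorems 1(b) and 4, after increasing $S$ to $d$ if necessary. For $k>8$, its second claim uses condition (ii) and the inequality $2-8/k<2k/(k+4)$. For $k\le8$, it follows from the first claim. $\square$

## D Proof of Theorem 2

Set
$$K_i=\mathbb E'\mathrm{KL}(p_i\|\gamma_d),\qquad K_i^*=\mathbb E'\mathrm{KL}\big(\mathrm{Law}'(X_i\mid u,V_i)\,\|\,P_u\big).$$
Both are finite, because we condition on finitely many events of positive probability. Expanding the logarithms shows that $\Delta_i=K_i-K_i^*$.

**Step 1. Bounding the null transition probability from below.** We have
$$Q^{i-1,t}(m,m')=\int Q^{i,t}(f_i(m,x),m')\,d\gamma_d(x).$$
Given $V_i$, apply Donsker–Varadhan to this integral with the measure $p_i$. Averaging gives
$$\mathbb E'\log Q^{i-1,t}(M_{i-1},M_t)\ge\mathbb E'\log Q^{i,t}(M_i,M_t)-K_i.$$
Since $Q^{t,t}(M_t,M_t)=1$, summing over $i$ yields
$$-\mathbb E'\log Q^{a,t}(M_a,M_t)\le\sum_iK_i.\tag{7}$$

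**Step 2. Bounding the planted transition probability from above.** Let $U=(u,M_a,M_t)$ and $Y=(X_{a+1},\dots,X_t)$. The pair $(u,V_i)$ is determined by $U$ and $X_{a+1},\dots,X_{i-1}$. Convexity and the chain rule for relative entropy give
$$\sum_iK_i^*\le\mathbb E'\mathrm{KL}\big(\mathrm{Law}'(Y\mid U)\,\|\,P_u^{\otimes(t-a)}\big).$$
The density in this divergence is at most $[P_u^{a,t}(M_a,M_t)\,\mathbb P(\mathcal E\mid U)]^{-1}$. Also, $\mathbb E'[1/\mathbb P(\mathcal E\mid U)]\le e^\kappa$. By Jensen's inequality,
$$\sum_iK_i^*\le\kappa-\mathbb E'\log P_u^{a,t}(M_a,M_t).\tag{8}$$
Together, (7) and (8) prove (2).

Since $M_t$ takes at most $2^S$ values, $\mathbb E'[1/P_u^{a,t}(M_a,M_t)]\le e^\kappa2^S$. Applying Jensen's inequality in (8) gives $\sum_iK_i^*\le S+2\kappa$, which is (3).

**Step 3. Decoupling the direction and the sample.** Given $V_i$, apply Donsker–Varadhan to $(1-w_i)\log(1+h_u(x))$. Compare the joint law of $(u,X_i)$ with the product of its marginals. This gives
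$$\mathbb E'[(1-w_i)\log(1+h_u(X_i))]-I'(u;X_i\mid V_i)\le\mathbb E'\log\Big(1+\int(1-w_i)F_{q_i}\,dp_i\Big).$$
Add $\mathbb E'[w_i\log(1+h_u(X_i))]$ and use $\log(1+y)\le y$ to obtain (4). $\square$

## E Space Lower Bound: Proof of Theorem 3

We may assume that $S=\lfloor d^{2-\alpha}/B^2\rfloor$. Choose an even integer $j\ge30c/\alpha$ and an integer $k\ge120cj/\alpha$. Set
$$\eta=d^{-\alpha/5},\qquad\delta=d^{-10cj},\qquad R^2=\eta^3d.$$
Constants in this section depend only on $c$ and $\alpha$, and not on $B$.

**Step 1. Hidden signs and a stopped process.** Let $\sigma_1,\dots,\sigma_N$ be independent signs with mean $B$, independent of $(u,Z)$. Define a law $\mathbb P^*$ by drawing $X_i$ from $(1+\sigma_ih_u/B)\gamma_d$ if $T\ge i$, and from $\gamma_d$ otherwise. Averaging over the signs shows that $\mathbb P^*$ and $\mathbb P$ agree on every event in $\sigma(u,X_{\le t})$ that is contained in $\{T\ge t\}$.

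On $\{T\ge t\}$, for $i\le t$ and $y=h_u(X_i)/B\in[-1,1]$, Bayes' rule gives
$$\mathbb E^*[\sigma_i\mid u,X_{\le t}]=\frac{B+y}{1+By}\ge y.\tag{9}$$

**Lemma 3 (Short Views Are Nearly Null).** *Fix $I\subseteq[N]$ with $|I|\le j+1$, and let*
$$Y_t=\big(Z,\ M_t,\ (M_{i-1},X_i)_{i\in I,\,i\le t}\big).$$
*Conditionally on any value of $\sigma_I$, the law of $Y_t$ under $\mathbb P^*$ is within $\delta$ of its law under $\mathbb Q$ in total variation.*

*Proof.* Work conditionally on $\sigma_I$, and call the two laws $\mu_t$ and $\nu_t$. They agree at $t=0$. Let $q_y(u)$ be the density of $(u,Y_t)$, restricted to $\{T>t\}$, with respect to $\pi\otimes\nu_t$. The law of $(Y_t,X_{t+1})$ is
$$\mu_t(dy)\gamma_d(dx)+\bar\sigma B^{-1}F_{q_y}(x)\,\nu_t(dy)\gamma_d(dx),\qquad\bar\sigma=\mathbb E[\sigma_{t+1}\mid\sigma_I].$$
This pair determines $Y_{t+1}$. The distance therefore grows in one step by at most
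$$\int B^{-1}\|F_{q_y}\|_{L^1(\gamma_d)}\,d\nu_t(y).\tag{10}$$

On $\{T>t\}$, stopping has had no effect. Without stopping, the density of $(u,Y_t)$ is the product of three kinds of factors:

- the hint ratio $J(u,Z)$;
- a factor of at most $2$ for each recorded sample;
- at most $j+2$ ratios $L_{a',t'}$, one for each gap around the recorded samples.

These ratios are functions of $(u,Y_t)$, and each is at most $e^D$ on $\{T>t\}$.

Remove from $q_y$ the part on which $J>e^{2D}$. By (6), this changes (10) by at most $e^{-D/2}$. The remaining weight is at most $e^{(j+5)D}$. Let $m_y$ be its mass, so that $\int m_y\,d\nu_t\le1$. Apply Lemmas 1(a) and 2(b) to this weight divided by $1+m_y$. It follows that (10) is at most $C\eta^{k/2}+e^{-D/2}$. Since $\eta^{k/2}\le d^{-12cj}$, the sum over $N$ steps is at most $\delta$. $\square$

Now fix $a<t$ and put $\mathcal E=\{T=t,\ L_{a,t}>e^D\}$. **Suppose for contradiction that $\mathbb P(\mathcal E)\ge d^{-3c}$.** We use the notation of Theorem 2 for this event. When the signs are involved, $\mathbb P'$ means $\mathbb P^*(\cdot\mid\mathcal E)$, which gives the same law to $(u,X_{\le t})$.

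**Step 2. The posteriors favor no direction.** Call a weight $q$ of mass one *spread* if, for every unit vector $e$,
$$\mathbb E_\pi\big[q\,\mathbf 1\{|\langle u,e\rangle|>2\sqrt{\ell/\eta}\}\big]\le\sqrt\delta.$$
Let $e=e(V_i)$ be any unit vector computed from $V_i$. Note that $V_i$ is a function of $Y_t$ for $I=\{a+1,i\}$.

Write $\sqrt\eta\langle u,e\rangle=\langle Z,e\rangle-\langle G,e\rangle$. Under $\mathbb P^*$, the vector $G$ is independent of $V_i$. Under $\mathbb Q$, the vector $Z$ is independent of $V_i$ and is sub-Gaussian with variance proxy at most $2$. Lemma 3 therefore gives
$$\mathbb P^*\big(|\langle u,e(V_i)\rangle|>2\sqrt{\ell/\eta}\big)\le\delta+4\exp(-\ell/4)\le2\delta.$$
Choose $e(V_i)$ to be a violating direction whenever $q_i$ is not spread. We obtain
$$\mathbb P'(q_i\text{ is not spread})\le2d^{3c}\sqrt\delta\le d^{-c}.\tag{11}$$

**Step 3. Only exceptional samples contribute.** We claim that every spread $q$ satisfies
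$$\gamma_d\{x:F_q(x)>d^{-c}\}\le e^{-R^2/2}.\tag{12}$$
Using the directions $u'/\sqrt d$ in the definition gives
$$\omega(q)\le\big(4\ell/(\eta d)\big)^{k/2}+\sqrt\delta\le2\sqrt\delta.$$
By Lemma 1(a) and Markov's inequality, the set
$$\mathcal O=\Big\{x:\sum_{0\le n<j}\|\nabla^nF_q(x)\|^2\le4j\sqrt\delta\Big\}$$
has Gaussian measure at least $1/2$. At every point, the $j$-th derivative of $F_q$ in a unit direction $e$ has magnitude at most
$$d^{-j/2}\,\mathbb E_\pi[q\,|\langle u,e\rangle|^j]\le\big(4\ell/(\eta d)\big)^{j/2}+\sqrt\delta.$$
If $x$ is within distance $R\le\sqrt d$ of $\mathcal O$, Taylor's theorem gives
$$|F_q(x)|\le C\delta^{1/4}d^{j/2}+(4\ell\eta^2)^{j/2}\le d^{-c}.$$
Isoperimetry now proves (12).

For each value $v$ of $V_i$, let $H_i(v)=\{x:F_{q_i}(x)>d^{-c}\}$ if $\mathbb P'(V_i=v)>0$ and the corresponding $q_i$ is spread. Otherwise let $H_i(v)$ be empty. Put $w_i=\mathbf 1\{X_i\in H_i(V_i)\}$. By (4), (9) and (11),
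$$\sum_i\Delta_i\le B\,\mathbb E'\sum_iw_i\sigma_i+2.\tag{13}$$

**Step 4. Counting the exceptional samples.** Let $b=\lceil8S/R^2\rceil$, so that
$$B^2b\le8\eta^2d+1.\tag{14}$$
Fix a candidate value $m$ for $M_t$. Under $\mathbb Q$, each event $\{X_i\in H_i(M_a,M_{i-1},m)\}$ has conditional probability at most $e^{-R^2/2}$ given the past. The probability that at least $b$ of them occur is at most $(Ne^{-R^2/2})^b\le e^{-2S}$. A union bound over $m$ gives
$$\mathbb Q\Big(\sum_iw_i\ge b\Big)\le e^{-S}.\tag{15}$$

**Step 5. The selected signs are nearly unbiased.** Extend $\mathbb Q$ by drawing the signs, still with mean $B$, independently of everything else. Expand $(\sum_iw_i\sigma_i)^j$ into at most $N^j$ terms.

For the term with indices $i_1,\dots,i_j$, take $I=\{a+1,i_1,\dots,i_j\}$. The product of the indicators is a function of $Y_t$. By conditioning on $\sigma_I$ and applying Lemma 3, we see that the expectations of this term under $\mathbb P^*$ and $\mathbb Q$ differ by at most $\delta$.

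Under $\mathbb Q$, condition on the indicators and apply Hoeffding's inequality to the signs. Together with (15), this gives
$$\mathbb E^*\Big(\sum_iw_i\sigma_i\Big)^j\le(Bb+C\sqrt b)^j+N^j(e^{-S}+\delta)\le(Bb+C\sqrt b+1)^j.$$
Since $\mathbb P(\mathcal E)^{-1/j}\le d^{3c/j}\le\eta^{-1/2}$, Hölder's inequality yields
$$\mathbb E'\sum_iw_i\sigma_i\le\eta^{-1/2}(Bb+C\sqrt b+1).\tag{16}$$

**Step 6. Completing the proof.** Combining (2), (13), (14) and (16), we obtain
$$\eta d<\mathbb E'\log L_{a,t}\le C\big(\log d+\eta^{3/2}d+\sqrt{\eta d}+\eta^{-1/2}\big)=o(\eta d).$$
This is a contradiction for large $d$. Summing over the pairs $a<t$ gives $\mathbb P(T\le N)\le N^2d^{-3c}\le d^{-c}$.

The laws $\mathbb P$ and $\mathbb P^*$ agree on $\{T>N\}$. Lemma 3 with $I=\emptyset$ therefore gives $\mathrm{Adv}\le d^{-c}+\delta\le2d^{-c}$. $\square$

## F Sample Lower Bound: Proof of Theorem 4

Constants may now depend on $k$ and $B$. Set
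$$D=4\ell\sqrt S,\qquad\eta=D/d,\qquad\zeta=e^{-5k\ell},\qquad\xi=e^{-7k\ell},\qquad\lambda=C_1(\ell\eta)^{k/2},$$
where $C_1$ is a sufficiently large constant. Either hypothesis gives $N\le d^{k/2}$, $\lambda\le1$ and $4\ell/\sqrt d\le\eta\le1$. Substituting the value of $\mathsf L$ also gives
$$\text{under (i):}\quad N\ell^6\lambda^2\le1;\qquad\qquad\text{under (ii):}\quad6\ell S\lambda\le1,\quad\ell^2NS=o(d^{k/2}).\tag{17}$$

For another sufficiently large constant $C_2$, call a weight $q$ *flat* if
$$\omega(q)\le C_2d^{-k/2}\qquad\text{and}\qquad\mathbb E_\pi[q\,uu^\top]\preceq C_2(\ell/\eta)I_d.$$
States of null probability zero also have planted probability zero, and we ignore them.

**Lemma 4 (Flat Posteriors).** *Fix $a\le b$ and let $U_t=(M_{a\wedge t},M_{b\wedge t},M_t)$. There are events $\mathcal G_t\in\sigma(u,X_{\le t})$ for which the weights*
$$\tilde L_{t,m}(u)=\frac{\mathbb P(\mathcal G_t,\ U_t=m\mid u)}{\mathbb Q(U_t=m)}$$
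*satisfy the following for all $t\le N$ and all $m$:*

*(a) $\mathbb P(T\ge t,\ \mathcal G_t^c)\le e^{-4\ell}$;*

*(b) $\mathbb E_\pi\tilde L_{t,m}\le1+2/\ell$;*

*(c) every weight $q\le\tilde L_{t,m}/\xi$ with mass at most $2$ is flat.*

*Proof.* The sequence $U_t$ is itself a one-pass algorithm with $3S$ bits. We construct the events, prove (b) and (c) directly from the construction, and then use (c) to prove (a).

**Step 1. Constructing the events.** We define $\mathcal G_t$ together with events $\mathcal Z_t\in\sigma(u,Z,X_{\le t})$, on which the hint survives. Let $\mathcal G_0$ be the sure event, and let $\mathcal Z_0=\{J(u,Z)\le e^{2D}\}$. For $t\ge1$, put $\mathcal A_t=\mathcal G_{t-1}\cap\mathcal Z_{t-1}\cap\{T\ge t\}$ and
$$q_t^{z,m}(u)=J(u,z)\,\frac{\mathbb P(\mathcal A_t,\ U_{t-1}=m\mid u,Z=z)}{\mathbb Q(U_{t-1}=m)}.$$
Write $F_t^z$ for $F_q(X_t)$ with $q=q_t^{z,U_{t-1}}$. Define, in this order,
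$$\begin{aligned}
\bar g_t(z,m)&=\mathbb P(\mathcal A_t,\ F_t^Z\le\lambda,\ U_t=m\mid Z=z)/\mathbb Q(U_t=m),\\
\mathcal Z_t&=\mathcal Z_{t-1}\cap\{F_t^Z\le\lambda\}\cap\{\bar g_t(Z,U_t)\le1+1/\ell\},\\
\mathcal G_t&=\mathcal G_{t-1}\cap\{T\ge t\}\cap\{\mathbb P(\mathcal Z_t^c\mid u,X_{\le t})\le\zeta\},\\
g_t(z,m)&=\mathbb P(\mathcal G_t,\ \mathcal Z_t,\ U_t=m\mid Z=z)/\mathbb Q(U_t=m).
\end{aligned}$$
The last line also defines $g_0\le1$. By construction,
$$g_t\le\min\{\bar g_t,\ 1+1/\ell\},\qquad\mathbb E_\pi q_t^{z,m}\le g_{t-1}(z,m)\le2.\tag{18}$$
By (6), the bound $\mathbb P(\mathcal Z_t^c\mid u,X_{\le t})\le\zeta$ also holds at $t=0$.

Given $Z=z$, the law of $(U_{t-1},X_t)$ restricted to $\mathcal A_t$ has density $\mathbb E_\pi q_t^{z,U_{t-1}}+F_t^z$ with respect to its null law. Hence
$$\bar g_t(z,U_t)\le\mathbb E_{\mathbb Q}\big[g_{t-1}(z,U_{t-1})+\min\{F_t^z,\lambda\}\ \big|\ U_t\big]\le3.\tag{19}$$

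**Step 2. Transferring bounds from the hint to the direction.** The definition of $\mathcal G_t$ gives $(1-\zeta)\mathbb E_\pi\tilde L_{t,m}\le\int g_t(z,m)\,d\mathbb P_Z$. With (18), this proves (b).

Let $p$ be a multilinear polynomial of degree $j\le2k\ell$, and put $Y=p(Z/\sqrt\eta)$. Condition on $\mathcal F=\sigma(u,X_{\le t})$. Then $Y$ is a Gaussian polynomial with mean $p(u)$. On $\mathcal G_t$, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E[Y^2\mathbf 1_{\mathcal Z_t^c}\mid\mathcal F]\le3^j\sqrt\zeta\,\mathbb E[Y^2\mid\mathcal F]\le\tfrac12\mathbb E[Y^2\mid\mathcal F].$$
Thus $p(u)^2\le2\,\mathbb E[Y^2\mathbf 1_{\mathcal Z_t}\mid\mathcal F]$ on $\mathcal G_t$. The coordinates of $Z$ are independent and centered, with variance $1+\eta\le2$. Consequently,
$$\mathbb E_\pi[\tilde L_{t,m}\,p^2]\le2\int g_t(z,m)\,p(z/\sqrt\eta)^2\,d\mathbb P_Z\le4(2/\eta)^j\|p\|_2^2.\tag{20}$$

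Now let $q$ be as in (c), and let $p$ have degree $i\le2k$. Apply Hölder's inequality, then (20) to the multilinear form of $p^\ell$, and then hypercontractivity:
$$\mathbb E_\pi[qp^2]\le2\big(\mathbb E_\pi[qp^{2\ell}]\big)^{1/\ell}\le8e^{7k}(2/\eta)^i\|p\|_{2\ell}^2\le8e^{7k}(4\ell/\eta)^i\|p\|_2^2.$$
Linear $p$ gives the matrix condition for flatness. If $p$ is the degree-$i$ Fourier part of $q$, then $W_i(q)^2=(\mathbb E_\pi[qp])^2\le2\,\mathbb E_\pi[qp^2]$. It follows that $W_i(q)\le C(4\ell/\eta)^i\le Cd^{i/2}$. Lemma 2(a) with $\beta=\sqrt d$ completes the proof of (c).

**Step 3. Large increments are rare.** On $\{T\ge t\}$, the likelihood ratio of $U_{t-1}$ given $u$ is a product of three factors, each at most $e^D$. The event $\mathcal Z_0$ bounds $J$, so $q_t^{z,m}\le e^{5D}$.

By Lemmas 2(b) and 1(b), the function $F_{q_t^{z,m}}$ has $L^{7k\ell}(\gamma_d)$ norm at most $\lambda/e$, provided that $C_1$ is large. It therefore exceeds $\lambda$ with Gaussian probability at most $\xi$. The density preceding (19) is at most $2(1+B)$, so
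$$\mathbb P(\mathcal A_t,\ F_t^Z>\lambda)\le2(1+B)\xi.\tag{21}$$

**Step 4. Large likelihood ratios for the hint are rare.** We show that
$$(\mathbb P_Z\otimes\mathbb Q)\big(\bar g_t(Z,U_t)>1+1/\ell\big)\le2\xi.\tag{22}$$
Fix a probability measure $\nu$ on hints, and put
$$\Phi_i=\int\bar g_i(z,U_i)\,d\nu(z),\qquad q_i^{\nu,m}=\int q_i^{z,m}\,d\nu(z).$$
Suppose that $0<r\le1/\lambda$, and that $\|F_{q_i^{\nu,m}}\|_2^2\le v$ for all $i,m$.

For every real $y$, we have $e^{r\min\{y,\lambda\}}\le1+ry+r^2y^2$. Integrate (19) against $\nu$, and use the concavity of the minimum and then Jensen's inequality. Since every $F_q$ has Gaussian mean zero, this gives $\mathbb E_{\mathbb Q}e^{r\Phi_i}\le(1+r^2v)\,\mathbb E_{\mathbb Q}e^{r\Phi_{i-1}}$, where $\Phi_0=1$. Therefore
$$\mathbb E_{\mathbb Q}e^{r(\Phi_t-1)}\le e^{Nr^2v}.\tag{23}$$

*Under (i),* take $\nu$ to be a point mass, $v=\lambda^2$ and $r=\ell^3$. By (17), (23) and Markov's inequality, for each $z$,
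$$\mathbb Q\big(\bar g_t(z,U_t)>1+1/\ell\big)\le e^{1-\ell^2}\le\xi.$$

*Under (ii),* the states $m$ with $\mathbb Q(U_t=m)<\xi2^{-3S}$ have total null probability at most $\xi$. Fix any other state $m$, so that $\mathbb Q(U_t=m)\ge e^{-3S}$. Suppose that the set $\mathcal B=\{z:\bar g_t(z,m)>1+1/\ell\}$ has $\mathbb P_Z(\mathcal B)>\xi$, and take $\nu=\mathbb P_Z(\cdot\mid\mathcal B)$. For every $i$ and $m'$,
$$q_i^{\nu,m'}(u)=\frac{\mathbb P(\mathcal A_i,\ Z\in\mathcal B,\ U_{i-1}=m'\mid u)}{\mathbb P_Z(\mathcal B)\,\mathbb Q(U_{i-1}=m')}\le\frac{\tilde L_{i-1,m'}(u)}{\xi}.$$
This weight has mass at most $2$ by (18), so it is flat by (c). Lemma 1(a) lets us take $v=Cd^{-k/2}$.

Choose $r=6\ell S$, and keep only the state $m$ in the expectation in (23). By (17),
$$\frac1\ell<\frac{3S}{r}+Nrv=\frac1{2\ell}+o\Big(\frac1\ell\Big),$$
which is a contradiction. Thus $\mathbb P_Z(\mathcal B)\le\xi$, and (22) holds in both cases.

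**Step 5. Bounding the discarded probability.** Equations (19), (21) and (22) give $\mathbb P(\mathcal A_i\setminus\mathcal Z_i)\le C\xi$. By considering the first time at which the hint is discarded, we obtain
$$\mathbb P(\mathcal G_{i-1},\ T\ge i,\ \mathcal Z_i^c)\le e^{-D/2}+CN\xi.$$
If $T\ge t$ and $\mathcal G_t$ fails, then for some $i\le t$ the event $\mathcal G_{i-1}\cap\{T\ge i\}$ holds while $\mathbb P(\mathcal Z_i^c\mid u,X_{\le i})>\zeta$. By Markov's inequality, this has probability at most
$$N(e^{-D/2}+CN\xi)/\zeta\le e^{-4\ell}.$$
This proves (a). $\square$

**Proof of Theorem 4.** Write $\mathcal G_t^{a,b}$ for the events of Lemma 4. Fix $a<t$ and let
$$\mathcal E=\{T=t,\ L_{a,t}>e^D\}\cap\bigcap_{a\le b<t}\mathcal G_t^{a,b}.$$
Suppose that $\mathbb P(\mathcal E)\ge e^{-\ell}$, and apply Theorem 2.

The triple $V_i$ is the state $U_t$ of Lemma 4 for $b=i-1$. At $V_i=m$, we therefore have
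$$q_i\le e^\ell\,\frac{\mathbb Q(V_i=m)}{\mathbb P'(V_i=m)}\,\tilde L_{t,m}.$$
The displayed fraction exceeds $e^\ell$ with $\mathbb P'$-probability at most $e^{-\ell}$. Otherwise $q_i$ is flat, since $e^{2\ell}\le1/\xi$.

Take $r=D/(3BC_2\ell)=\Theta(\sqrt S)$, and use (4) with $w_i=0$. When $q_i$ is flat, apply Donsker–Varadhan and Lemma 1(c). When it is not, use $|F_{q_i}|\le B$. This gives
$$\Delta_i\le\frac1r\,\mathbb E'\mathrm{KL}(p_i\|\gamma_d)+2rB^2C_2d^{-k/2}+Be^{-\ell}.$$
Sum over $i$, and use (3) and $N\le d^{k/2}$:
$$\Big(1-\frac1r\Big)\sum_i\Delta_i\le\frac{S+2\ell}{r}+Cr\le C\sqrt S.$$
By (2), $4\ell\sqrt S=D<\mathbb E'\log L_{a,t}\le\ell+C\sqrt S$. This is a contradiction for large $d$.

Every such event $\mathcal E$ thus has probability below $e^{-\ell}$. By Lemma 4(a),
$$\mathbb P(T\le N)\le N^2(e^{-\ell}+Ne^{-4\ell})=o(1/\ell).$$
Finally, take $a=b=0$ in Lemma 4. Part (b) gives $\mathbb P(\mathcal G_N,\ M_N=m)\le(1+2/\ell)\,\mathbb Q(M_N=m)$ for every $m$. Hence
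$$\mathrm{Adv}\le\frac2\ell+\mathbb P(T<N)+e^{-4\ell}\le\frac3\ell.\qquad\square$$
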